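# RECALL: Reinforcement Learning in Recurring Environments with Dimension-Free Leading Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study piecewise stationary (PS) episodic reinforcement learning when the environment moves at unknown times among $M$ unknown MDPs. Over $T$ episodes and $N$ stationary segments, restart methods pay order $d\sqrt{H^3NT}$, even when $M=2$. We show that the dimension can be removed from the leading term. In linear MDPs with possibly infinite state spaces, and hence in tabular MDPs, our algorithm RECALL has dynamic regret

$$\tilde O\big(H\sqrt{MNT}\big)+\mathrm{poly}(d,H,\log T)\,(\sqrt T+N)$$

for every $M\le dH$. It does not know $M$, $N$ or the change-points, and it needs no reachability or separation condition. The leading term is optimal even for a learner that is given the MDPs. We also prove that the coefficient of $N$ cannot be made dimension-free while that of $\sqrt T$ stays polynomial. The results are information-theoretic, and RECALL is not computationally efficient.

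## 1 Introduction

The standard prior-free response to non-stationarity in reinforcement learning (RL) is to detect a change and restart [1, 2, 3]. Gerogiannis, Huang and Veeravalli [1] give a worst-case justification for it. They prove PS lower bounds of order $\sqrt{SAH^3NT}$ for tabular MDPs and $d\sqrt{H^3NT}$ for linear MDPs. They match these with the restart wrapper DARLING, under reachability and change-point separation assumptions.

Their hard instances may use a new MDP in every segment. Their ten PS benchmarks, however, move among only two or five MDPs, with up to hundreds of changes. A restart method then solves the same few problems again and again. This raises a basic question: *what does a change cost when the environment returns to an MDP it has visited before?*

Storing old policies does not settle the question. One segment is too short to learn its MDP to the required accuracy, so data from many segments must be pooled. The learner knows neither where segments begin nor which ones belong together, and the MDPs may differ only under policies it has never tried.

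**Table 1.** Dynamic regret in PS linear MDPs with $M$ distinct MDPs. Here $P=\mathrm{poly}(d,H,\log T)$.

| Result | Regret | Conditions |
|---|---|---|
| MASTER + LSVI-UCB [2] | $\tilde O(\sqrt{d^3H^4NT})$ | analysis disputed in [1] |
| DARLING [1] | $\tilde O(d\sqrt{H^3NT})$ | reachability, separation |
| **RECALL** (Theorem 6.2) | $\tilde O(H\sqrt{MNT})+P(\sqrt T+N)$ | $M\le dH$ |
| **Lower bound** (Theorem 3.1) | $\Omega(H\sqrt{MNT})$ | $M\lesssim dH$ |

**Contributions.** We determine the minimax regret of recurring PS-RL, up to logarithms, when the number of segments and their average length both exceed a polynomial in $d$ and $H$. The upper bound is a modular reduction to two stationary subroutines, which we construct for linear MDPs. We also show that very short segments create a super-polynomial obstacle, so the bound needs each of its three types of term.

## 2 Problem Formulation

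There are $T$ episodes of horizon $H$, a countable state space, a finite action space and a fixed initial state $s_1$. Rewards lie in $[0,1]$. An MDP specifies the law of the reward and next state at each step $h$ and pair $x=(s,a)$.

**Linear MDP.** A known feature map satisfies $\|\phi(x)\|_2\le1$. Mean rewards are $\phi(x)^\top\theta_h$ and transitions are $\phi(x)^\top\mu_h(\cdot)$, where $\|\theta_h\|_2\le\sqrt d$ and $\|\int V\,d\mu_h\|_2\le\sqrt d\,\|V\|_\infty$ [4]. Tabular MDPs are the case $d=SA$.

**Dynamic Regret.** Let $V_t(\pi)$ be the value of $\pi$ in episode $t$ and $V_t^\star$ the optimal value. The regret is $\mathcal R=\sum_t(V_t^\star-V_t(\pi_t))$. The *realized* regret replaces $V_t(\pi_t)$ by the observed return.

**Non-Stationarity Measure.** An oblivious adversary fixes the sequence of MDPs. It has $N$ stationary segments and contains $M$ distinct MDPs. Segment lengths, their order and the distances between the MDPs are arbitrary.

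### 2.1 Issues with Existing Approaches

Resetting a learner at each change is costly even with perfect detection. Alternate any MDP with the one that is hardest for that learner over $T/N$ episodes. For long segments, the stationary lower bound of [5] gives regret $\Omega(d\sqrt{H^3NT})$ with $M=2$.

Multi-task methods pool data by clustering, but they assume announced task boundaries and well-separated MDPs [6, 7]. Pooling without labels produces a latent MDP, which is exponentially hard in general [8].

## 3 Performance Bounds of Recurring PS-RL

**Theorem 3.1.** *Let $2\le M\le(d-3)\lfloor H/2\rfloor$ and $T\ge MN$. There are $M$ linear MDPs such that every algorithm has expected regret $\Omega(H\sqrt{MNT})$ on some sequence of them with at most $N$ segments. This holds even if the algorithm is given the MDPs and $N-1$ times that include all change-points.*

*Proof Sketch.* Each segment embeds an $M$-armed bandit with a fresh best arm. See Appendix B.1.

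A term $\mathrm{poly}(d)\sqrt T$ is necessary already for $N=1$ [5]. The next result concerns the remaining term.

**Theorem 3.2.** *Fix an integer $a\ge1$, a number $b<1/(16a+3)$ and any function $F$. No algorithm has expected regret at most*

$$F(M,H)\,\mathrm{polylog}(T)\,\big(\sqrt{NT}+d^{a}\sqrt T+d^{b}N\big)$$

*on all tabular PS-MDPs, where $d=SA$.*

*Proof Sketch.* One frequent MDP rewards the agent for correctly evaluating a secret quadratic polynomial along random lines, as in the sum-check protocol [9]. On its own, its transitions would reveal the secret. A bounded number of other MDPs, used in a vanishing fraction of episodes, cancel this information exactly. See Appendix B.2.

## 4 Our Algorithm

In describing and analyzing the algorithm we divide rewards by $H$, so returns lie in $[0,1]$. Let $\iota$ be a large constant multiple of $\log T$.

RECALL uses a finite policy class $\Pi$ containing a $1/T$-optimal policy for every MDP under consideration. It also uses two stationary subroutines:

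- A *forecaster* $\mathcal F$ maps a list of trajectories to a function $\Pi\to[0,1]$.
- An *evaluator* $\mathcal V(n,\kappa)$ plays $n$ episodes. It returns a set $\hat\Pi\subseteq\Pi$ and estimates $Z(\pi)\in[-1,2]$ for $\pi\in\hat\Pi$.

Their quality is described by constants $\Gamma$ and $B(\kappa)$, defined in Section 5. RECALL has one parameter $\lambda\ge1$, which Section 6 removes. Put $K=16\Gamma$ and $\eta=1/(\lambda K^9)$.

A *monitor* is a pair $(\Delta,n)$, where $1/\Delta$ and $n$ are powers of two in $[1,T]$, of one of the following types.

| Type | Condition | Pieces $k$ | $\kappa$ | Drift $\gamma$ |
|---|---|---|---|---|
| loud | $n\Delta^2=K$ | $1$ | $1$ | $1/T$ |
| faint | $1\le n\Delta^2<K$ and $n\ge kB(\kappa)$ | $K^7$ | $1/(\lambda K^5)$ | $3/(\lambda K)$ |

There are $J=O(\log^2T)$ monitors. Episodes are grouped into *rounds* of $4J+1$: one learning episode, followed by two test episodes and two reference episodes per monitor. From now on $t$ indexes rounds. Each monitor divides the rounds into consecutive *blocks* of length $n$.

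**What to Remember.** Put a prior on label sequences $z_1,z_2,\ldots\in[T]$. The first label is uniform, and each later label is redrawn uniformly with probability $1/T$. Let $f_t^z$ be the output of $\mathcal F$ on the learning episodes of rounds $i<t$ with $z_i=z_t$.

The forecast $f_t$ is the average of the $f_t^z$ with weights proportional to

$$\mathrm{prior}(z)\exp\Big(-\tfrac12\sum_{i<t}(f_i^z(\pi_i)-y_i)^2\Big),$$

where $\pi_i$ and $y_i$ are the policy and return of learning episode $i$. Let $\hat\pi_t$ maximize $f_t$, and put $f_t^\star=f_t(\hat\pi_t)$. Every episode plays $\hat\pi_t$ unless stated otherwise.

**What to Test.** A *claim* is a pair $c=(\pi,v)$ in $\mathcal C=\Pi\times\{0,1/T,\dots,1\}$, asserting that $\pi$ has value $v$. For a monitor $(\Delta,n)$, it is *awake* in round $t$ if $v\ge f_t^\star+\Delta$. Its *stake* is $a_t(c)=v-f_t(\pi)$, which is at least $\Delta$ when it is awake. Let $W_I(c)$ be its set of awake rounds in block $I$, and let $\nu_I(c)=|W_I(c)|/n$.

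**When to Audit.** A monitor audits each complete block independently with probability $p=\sqrt{n/T}$. It splits the block into $k$ equal pieces. In each piece, its test episodes carry out two independent runs of $\mathcal V(n/k,\kappa)$. A run is aborted, with $\hat\Pi=\emptyset$, once its total return falls $(B(\kappa)+\iota)\sqrt{n/k}$ below that of its own reference episodes.

Write $[\cdot]_R$ for clipping to $[-R,R]$. For $t\in W_I(c)$, the first run of the piece containing $t$ defines

$$\hat\xi_t=\mathbf 1\{\pi\in\hat\Pi\}\Big[\frac{Z(\pi)-f_t(\pi)}{a_t(c)}\Big]_{K^4},\qquad X=\frac1{|W_I(c)|}\sum_{t\in W_I(c)}\hat\xi_t .$$

The second runs define $X'$ in the same way. The *gain* of the claim is

$$g_I(c)=\begin{cases}\frac1n\sum_{t\in W_I(c)}\mathbf 1\{\hat\xi_t\ge1/2\},&\text{loud monitor},\\[2pt] \nu_I(c)\,[X]_{K^2}[X']_{K^2},&\text{faint monitor and }\nu_I(c)\ge1/K .\end{cases}$$

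The gain is zero in all other cases, including unaudited blocks. The product estimates a squared forecast error even when that error is far below the noise of one audit.

**How to Explore.** Each monitor keeps a distribution $\sigma$ on claims, a score $\Phi$ and an exploration rate $\epsilon$.

> **Algorithm 1: RECALL$(\lambda)$**
>
> Start every monitor with $\sigma$ uniform and $\Phi=\epsilon=0$. In round $t$:
>
> 1. Compute $f_t$.
> 2. With probability $1/2$, choose a monitor uniformly and draw $c=(\pi,v)\sim\sigma$. If $c$ is awake, play $\pi$ in the learning episode with probability $\epsilon/a_t(c)$.
> 3. Advance all audits by one round.
> 4. For each monitor whose block $I$ ends, with $u=n\Delta/p$, update in this order:
>    - $\Phi\leftarrow\Phi+u\,(\langle\sigma,g_I\rangle-p\gamma)$;
>    - $\sigma(c)\propto\sigma(c)(1+\eta g_I(c))$;
>    - $\epsilon\leftarrow\min\{1/(n\Delta),\ \max\{\epsilon,\lambda\Phi/T\}\}$.

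Step 2 is well defined because $\epsilon\le1/(n\Delta)\le\Delta\le a_t(c)$. As with DARLING's probes, audit data never enter the learner's history.

## 5 Theoretical Analysis

### 5.1 On the Stationary Subroutines

"With high probability" (w.h.p.) means probability at least $1-T^{-c}$ for a sufficiently large absolute constant $c$.

**Property 5.1 (forecaster).** In a stationary MDP with value function $V$, let $\pi_1,\dots,\pi_T\in\Pi$ be chosen adaptively. Let $\hat f_i$ be the output of $\mathcal F$ on the first $i-1$ trajectories. Then w.h.p. $\sum_i(\hat f_i(\pi_i)-V(\pi_i))^2\le\Gamma$.

**Property 5.2 (evaluator).** In a stationary MDP, for $\kappa\in(0,1]$ and $B(\kappa)\le n\le T$:

1. W.h.p., the regret of $\mathcal V(n,\kappa)$ is at most $B(\kappa)\sqrt n$.
2. W.h.p., $\hat\Pi$ contains the best policies of $\Pi$, and $|Z-V|\le\sqrt{\Gamma/n}$ on $\hat\Pi$.
3. Every $\pi\in\Pi$ satisfies $\big|\mathbb E[\mathbf 1\{\pi\in\hat\Pi\}(Z(\pi)-V(\pi))]\big|\le\kappa/\sqrt n$.

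The constant $\Gamma$ does not depend on $\kappa$, so the bias can be made much smaller than the noise. We enlarge $\Gamma$ to a power of two with $\Gamma\ge\max\{\iota,B(1)\}$.

### 5.2 RECALL's Regret

**Theorem 5.3.** *Under Properties 5.1 and 5.2, with probability at least $1-1/T$, the normalized realized regret of RECALL$(\lambda)$ is at most*

$$\tilde O\Big(\frac{M+\lambda}{\sqrt\lambda}\sqrt{NT}\Big)+P(\sqrt T+N)$$

*in absolute value. Here $P$ is a polynomial in $M,\lambda,\Gamma,B(1/(\lambda K^5)),\log|\Pi|$ and $\log T$.*

*Proof Sketch.* On the policies actually played, the total squared forecast error is $\tilde O(N+M\Gamma)$, so each change costs only a logarithm. Audits move $\sigma$ toward claims with large squared error, and playing those claims keeps their average error small. Hence every fixed claim has small total error. Only $M$ claims matter, one for each MDP. See Appendix B.3.

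## 6 Application to Linear MDPs

**Proposition 6.1.** *Linear MDPs admit a class $\Pi$, a forecaster and an evaluator satisfying the requirements above, with $\log|\Pi|,\Gamma\le\mathrm{poly}(d,H,\log T)$ and $B(\kappa)\le\mathrm{poly}(d,H,\log T)/\kappa^2$.*

The proof is in Appendix B.4. Theorem 5.3 with $\lambda\approx M$ now gives the optimal leading term. Appendix B.5 selects $\lambda$ online, which yields our main result, stated in the original reward scale.

**Theorem 6.2.** *There is an algorithm, given only $\phi$, $H$ and $T$, whose expected regret on every PS linear MDP with $N$ segments and $M\le dH$ distinct MDPs is at most*

$$\tilde O\big(H\sqrt{MNT}\big)+P(\sqrt T+N),\qquad P=\mathrm{poly}(d,H,\log T).$$

For $M$ in the range of Theorem 3.1, the minimax regret is therefore $\tilde\Theta(H\sqrt{MNT})$ whenever $P^2\le N\le T/P^2$.

## 7 Summary and Outlook

When environments recur, the leading cost of a change is that of choosing among $M$ known MDPs. Learning the MDPs and locating the changes add only lower-order terms, and neither of those terms can be dropped.

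The result has limitations. RECALL uses exponential computation, and $P$ has high degree, so we claim no improvement at the scale of the experiments in [1]. We also fix the initial state, whereas [1] lets an adversary choose it. Efficient algorithms and the exact trade-off between the two lower-order terms remain open.

## Appendix A: Related Work in Non-Stationary Bandits

Long-term memory originates in prediction with expert advice [10] and was studied under bandit feedback in [11]. The closest bandit result we know is [12]. With $N$ known, it obtains $\tilde O(M^{3/2}\sqrt{NT})$ plus a term proportional to $TN^{-1/3}$, under the weaker assumption that there are only $M$ optimal arms. Linear bandit tasks in a shared subspace are treated in [13], with announced boundaries.

Several of our ingredients are borrowed: mixing over label sequences [10], random tests at many scales [2, 3], inverse-gap exploration [14], the Prod update [15], products of independent estimates [16], and tuning across phases [21]. The evaluator adapts average Bellman error elimination [17], the reward-free warm-up of [18, 19], and plug-in evaluation [20]. The new step in the reduction is to learn which policies to explore from audited squared forecast errors.

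## Appendix B: Theoretical Proofs

Notation introduced within a proof is local to it. In B.3–B.5 we assume that $T$ exceeds a suitable fixed polynomial in the other parameters, since the regret bounds are otherwise trivial. In B.3 and B.4 we take expectations only of variables bounded by fixed powers of $T$. The failure events of w.h.p. statements therefore change those expectations by less than $T^{-2}$.

### B.1 Proof of Theorem 3.1

Following [22], take a waiting state and two absorbing states, good and bad. The waiting state has one action that waits and $d-3$ that leave. Give these $d-2$ pairs and the two absorbing states one-hot features. The only reward is $1$, paid in the good state at steps $h>\lfloor H/2\rfloor$.

Designate $M$ pairs (leaving action, step $h\le\lfloor H/2\rfloor$) as arms. In MDP $m$, arm $m$ leads to the good state with probability $1/2+\varepsilon$, and the other arms do so with probability $1/2$. All other exits lead to the bad state. An episode is thus one pull of a Bernoulli bandit with payoff at least $H/2$, or a choice that gives no reward and no information.

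Use $N$ intervals of length at least $n=\lfloor T/N\rfloor\ge M$, and draw the MDP of each independently and uniformly. For a suitable $\varepsilon$, the proof of [23, Theorem 5.1] gives average regret at least $\sqrt{Mn}/20$ over $n$ pulls. Earlier intervals carry no information about the current best arm. Summing gives $\Omega(HN\sqrt{Mn})$. ∎

### B.2 Proof of Theorem 3.2

Let $m=8a$, $L=m(m+3)/2$ and $H=L+1$, and let $q>32L$ be prime. The secret $G$ is uniform on the $L$-dimensional space of polynomials on $\mathbb F_q^m$ with degree at most two and $G(0)=0$.

**A null kernel.** The states are a sink and the triples $(z,e,y)\in\mathbb F_q^m\times\mathbb F_q^m\times\mathbb F_q$. The initial state is $(0,e_1,0)$, and actions are pairs $(a_1,a_2)\in\mathbb F_q^2$. Thus $d=\Theta(q^{2m+3})$. The null kernel draws $\alpha\ne0$ and $e'$ uniformly and moves to

$$(z+\alpha e,\ e',\ y+a_1\alpha+a_2\alpha^2).$$

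A state is *true* if $y=G(z)$. A state-action pair is *honest* if $y+a_1\alpha+a_2\alpha^2=G(z+\alpha e)$ as polynomials in $\alpha$. Every true state has an honest action, and false states have none.

A transition is *lucky* if it leads from a dishonest pair to a true state. Distinct quadratics agree at no more than two points. So from any pair, lucky transitions have null probability at most $\omega=2/(q-1)$.

**The MDPs.** Put $\varrho_h=1-h\omega$. At step $h\le L$, MDP $j\in\{0,\dots,L\}$ multiplies each null probability by the factor below and sends the remaining mass to the sink.

| Case | Not lucky | Lucky |
|---|---|---|
| $j=0$ or $h<j$ | $1$ | $0$ |
| $h=j$ | $0$ | $\varrho_j/\omega$ |
| $h>j\ge1$ | $\varrho_h/\varrho_{h-1}$ | $\varrho_h/\varrho_{h-1}$ |

In each case the total mass is at most one. The only reward is $1$, paid in MDP $0$ at a true state at step $H$. Honest play earns it surely. In MDP $0$ a false state never leads to a true one, so the reward requires an entirely true trajectory.

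**The mixture hides $G$.** Independently in each episode, use each MDP $j\ge1$ with probability $\omega$, and MDP $0$ with probability $\varrho_L$. Consider a path of $l$ transitions that avoids the sink, and compare its probability with its null probability.

- If it has no lucky transition, only MDP $0$ and MDPs $j>l$ contribute. The ratio is $\varrho_L+(L-l)\omega=\varrho_l$.
- If its first lucky transition is at step $j$, only MDP $j$ contributes. The ratio is $\omega\cdot(\varrho_j/\omega)\cdot(\varrho_l/\varrho_j)=\varrho_l$.

States therefore follow the null kernel with an independent killing time, whatever $G$ is.

**Rewards are not found.** Consider the experiment in which the learner is always shown zero reward. It agrees with the real experiment until the first entirely true trajectory, and its trajectories are independent of $G$. A trajectory through points $z_2,\dots,z_{L+1}$ is entirely true with probability at most $q^{-\mathrm{rk}}$, where $\mathrm{rk}$ is the rank of the evaluation functionals at those points.

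Ignoring killing, $z_2\ne0$ and the later points are independent and uniform. While the rank is below $L$, some nonzero polynomial in our space vanishes at all previous points. By the Schwartz–Zippel lemma, the next point fails to raise the rank with probability at most $2/q$. Hence $\mathbb E\,q^{-\mathrm{rk}}\le(3/q)^L$.

Take $T=\lfloor(q/3)^L/8\rfloor$. The learner receives any reward at all with probability at most $1/8$, so its expected total reward is at most $T/8$. Two applications of Markov's inequality give a fixed $G$ and a fixed sequence for which:

- the expected total reward is at most $T/4$;
- at most $4L\omega T\le T/4$ episodes use an MDP other than $0$.

On this sequence the regret is at least $T/2$, while $M\le L+1$ and $N\le1+8L\omega T$.

Let $q\to\infty$. After division by $T$, the three terms of the proposed bound have orders at most $q^{-1/2}$, $q^{a(2m+3)-L/2}=q^{-3a}$ and $q^{b(2m+3)-1}$. All three decay polynomially, while $\log T=O(\log q)$. This is a contradiction. ∎

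### B.3 Proof of Theorem 5.3

Let $V_t$ be the value function in the learning episode of round $t$, and put $e_t=V_t-f_t$. A range of rounds is *clean* if all its episodes use one MDP. The *true claim* of an MDP consists of a best policy in $\Pi$ and its value rounded down to the grid. For awake claims define

$$\xi_t(c)=\frac{e_t(\pi)}{a_t(c)},\qquad \mathcal E_I(c)=\frac1n\sum_{t\in W_I(c)}\xi_t(c)^2 .$$

Whenever the true claim of the current MDP is awake, it has $1\le\xi_t\le2$. Write $\sigma_I$ and $\epsilon_I$ for a monitor's values during block $I$.

**Lemma B.1.** *Let $\rho_t$ be the conditional law of the learning policy $\pi_t$. For some $\Lambda=\Theta(\iota N+M\Gamma)$, w.h.p. $\sum_t\mathbb E_{\pi\sim\rho_t}e_t(\pi)^2\le\Lambda$.*

*Proof.* The true label sequence $z$ has prior mass at least $T^{-2N}/4$. Put $b_t=f_t(\pi_t)-V_t(\pi_t)$, $b_t'=f_t^z(\pi_t)-V_t(\pi_t)$ and $\zeta_t=y_t-V_t(\pi_t)$. Property 5.1, applied to each MDP, gives $\sum_t b_t'^2\le M\Gamma$.

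Square loss on $[0,1]$ is $\frac12$-exp-concave, so

$$\sum_t\big(b_t^2-b_t'^2-2\zeta_t(b_t-b_t')\big)\le2\log(4T^{2N}).$$

Hoeffding's lemma gives $\sum_t2\zeta_t(b_t-b_t')\le\frac14\sum_t(b_t-b_t')^2+2\iota$ w.h.p. Hence $\sum_tb_t^2\le3M\Gamma+O(\iota N)$. Finally, for adapted variables in $[0,1]$, the sum of conditional means is w.h.p. at most twice the realized sum plus $O(\iota)$. ∎

The law $\rho_t$ gives $\hat\pi_t$ mass at least $1/2$. Each monitor contributes mass $\sigma(c)\epsilon/(2Ja_t(c))$ for each awake claim. Since $a_t(c)\ge\Delta$, every monitor satisfies

$$\sum_te_t(\hat\pi_t)^2\le2\Lambda,\qquad \sum_I\epsilon_I\,n\Delta\,\langle\sigma_I,\mathcal E_I\rangle\le2J\Lambda. \tag{1}$$

Fix a monitor. Let $\mathcal H_I$ contain everything up to the end of block $I$ except this monitor's coin and episodes in $I$. Nothing else during $I$ uses those data. Given $\mathcal H_I$, the forecasts in $I$ are therefore fixed, the audit occurs with probability $p$, and its $2k$ runs are independent.

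Let $j_I$ count the changes inside $I$. Call $I$ *good for $c$* if it is clean, $c$ is its true claim, and either the monitor is loud or $\nu_I(c)\ge1/K$.

**Lemma B.2.** *Given $\mathcal H_I$ and that $I$ is audited, $g=g_I(c)$ satisfies*

$$\mathbb E[g+2\eta g^2]\le48\,\mathcal E_I(c)+\gamma+6j_I, \tag{2}$$

$$\mathbb E[g-2\eta g^2]\ge\tfrac14\nu_I(c)\,\mathbf 1\{I\text{ good for }c\}-\gamma-2j_I. \tag{3}$$

*Proof.* In a clean piece, Property 5.2(1) and Azuma's inequality show that w.h.p. neither run is aborted.

*Loud monitors.* Here $g\in[0,1]$, which proves both bounds if $j_I\ge1$. In a clean block, w.h.p. $|Z-V|/a_t\le1/4$ on $\hat\Pi$. So $\hat\xi_t\ge1/2$ implies $\xi_t\ge1/4$, and $g\le16\mathcal E_I(c)$. For the true claim, w.h.p. $g=\nu_I(c)$. The drift $1/T$ absorbs the failure events.

*Faint monitors.* We may assume $\nu_I(c)\ge1/K$. Put $\beta=1/(\lambda K^{3/2})$. Since $n\Delta^2\ge1$, in a clean piece the quantity $(Z-V)/a_t$ is w.h.p. at most $\sqrt{\Gamma k}=K^4/4$ in absolute value. Its bias, in the sense of Property 5.2(3), is at most $\kappa\sqrt k=\beta$.

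If $|\xi_t|\le K^4/2$, the inner clip is w.h.p. inactive, so

$$|\mathbb E\hat\xi_t-\mathbb P(\pi\in\hat\Pi)\,\xi_t|\le2\beta. \tag{4}$$

Otherwise $|\mathbb E\hat\xi_t|\le K^4\le2|\xi_t|$. In either case $|\mathbb E\hat\xi_t|\le2|\xi_t|+2\beta$.

Any piece, clean or not, contributes at most $K^4\cdot K/k=K^{-2}$ to $X$ in absolute value. Let $\bar\xi$ be the average of $|\xi_t|$ over $W_I(c)$. Then

$$|\mathbb EX|\le2\bar\xi+2\beta+j_IK^{-2}.$$

Hoeffding's inequality over the pieces gives $\mathbb P(|X-\mathbb EX|>K^2/2)\le2e^{-K/8}$.

Let $\psi=\mathbb E[X]_{K^2}$ and $\psi'=\mathbb E[X']_{K^2}$. If $|\mathbb EX|\le K^2/2$, then $|\psi-\mathbb EX|\le\beta$. Otherwise $|\psi|\le2|\mathbb EX|$. Using also $|\psi|\le K^2$,

$$|\psi|\le4\bar\xi+5\beta+\min\{K^2,2j_IK^{-2}\}\le4\bar\xi+5\beta+\sqrt{2j_I}.$$

The same holds for $\psi'$. Independence and Jensen's inequality give

$$\mathbb Eg=\nu_I(c)\,\psi\psi'\le48\,\mathcal E_I(c)+75\beta^2+6j_I .$$

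The two runs of a clean piece have the same law. Coupling them shows $|\psi-\psi'|\le2j_IK^{-2}$, so $\psi\psi'\ge\psi^2-2j_I$. In a good block, (4) and Property 5.2(2) give $\psi\ge1/2$.

Finally, $2\eta g^2\le2/(\lambda K)$ and $75\beta^2\le1/(\lambda K)$. This proves (2) and (3). ∎

Let $B=B(1/(\lambda K^5))$, and let $\epsilon_*$ be the largest power of two not exceeding $\min\{\sqrt{\lambda\Lambda/T},(K^8B)^{-1/2}\}$. We may assume $\epsilon_*\ge T^{-1/2}$. Define

$$Q=\frac{\epsilon_*T}{\lambda}+\frac{J\Lambda}{\epsilon_*}+\frac{\sqrt{KT}\,(\log|\mathcal C|+\iota)}{\eta}=\tilde O\big(\sqrt{NT/\lambda}\big)+P(\sqrt T+N).$$

Every monitor has $up=n\Delta$, $u=\Delta\sqrt{nT}\le\sqrt{KT}$ and $|\eta g_I|\le1/2$.

**Upper-Bounding the Scores.** Fix a monitor with $n\Delta\le1/\epsilon_*$. The indicator $\chi_I=\mathbf 1\{\epsilon_I\ge\epsilon_*\}$ is nondecreasing and $\mathcal H_I$-measurable. At the end of a block with $\chi_I=0$, the score is at most $\epsilon_*T/\lambda+uK^4$.

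Apply $e^x\le1+x+x^2$ for $|x|\le1/2$, then (2), and then Ville's inequality. W.h.p., for all initial sequences of blocks,

$$\sum_I\chi_I\big(\langle\sigma_I,g_I\rangle-p\gamma\big)\le p\sum_I\chi_I\big(48\langle\sigma_I,\mathcal E_I\rangle+6j_I\big)+\iota/\eta .$$

Multiply by $u$ and use (1). The right side becomes at most $96J\Lambda/\epsilon_*+6N/\epsilon_*+u\iota/\eta$. Hence this monitor has $\Phi=O(Q)$ at all times.

Monitors with $n\Delta>1/\epsilon_*$ have $\epsilon\le\epsilon_*$ by construction. So every monitor satisfies, at all times,

$$\epsilon\,T=O(\lambda Q). \tag{5}$$

**Upper-Bounding the Awake Time.** Fix a power of two $\Delta\in[\epsilon_*,1]$ and set $n=\min\{1/(\epsilon_*\Delta),K/\Delta^2\}$. Then $n\le T$, $n\Delta\le1/\epsilon_*$ and $1\le n\Delta^2\le K$. If $n\Delta^2<K$, then $\Delta<K\epsilon_*$ and $n\ge1/(K\epsilon_*^2)\ge K^7B$. So $(\Delta,n)$ is a monitor, its score is $O(Q)$, and $\gamma\Delta T=O(Q)$.

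Let $c$ be one of the at most $M$ true claims. The update of $\sigma$ gives

$$\sum_I\log(1+\eta g_I(c))\le\log|\mathcal C|+\eta\sum_I\langle\sigma_I,g_I\rangle .$$

For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. By Markov's inequality for the resulting supermartingale, the left side is w.h.p. at least $\eta\sum_I\mathbb E[g_I(c)-2\eta g_I(c)^2\mid\mathcal H_I]-\iota$. Insert (3) and multiply by $u/\eta$:

$$\frac\Delta4\sum_{I\text{ good for }c}|W_I(c)|\le\Phi_{\rm final}+2\gamma\Delta T+2n\Delta N+\frac{u(\log|\mathcal C|+\iota)}\eta=O(Q).$$

Two kinds of awake round remain. At most $N$ blocks are unclean or incomplete, and after multiplication by $\Delta$ they contribute $Nn\Delta\le N/\epsilon_*$. For a faint monitor, clean blocks whose true claim has $\nu_I<1/K$ contribute at most $\Delta T/K\le\epsilon_*T$. Therefore

$$\Delta\cdot\#\{t:\text{the current true claim is awake at level }\Delta\}=O((M+\lambda)Q).$$

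If $v_t$ is the value in the current true claim, then

$$V_t^\star-f_t^\star\le\frac2T+\epsilon_*+\sum_{\Delta\ge\epsilon_*}\Delta\,\mathbf 1\{v_t\ge f_t^\star+\Delta\}.$$

Summing over rounds gives

$$\sum_t(V_t^\star-f_t^\star)_+=\tilde O((M+\lambda)Q). \tag{6}$$

**Collecting the Terms.** Unclean rounds and leftover episodes cost $O(JN)$. The other episodes are bounded as follows.

- By (1) and Cauchy–Schwarz, playing $\hat\pi_t$ once per round costs at most (6) plus $\sqrt{2\Lambda T}$.
- In a learning episode, the expected value of $f_t^\star-f_t(\pi_t)$ is at most the largest current $\epsilon$, because $f_t^\star-f_t(\pi)\le a_t(c)$. These episodes cost at most (6) plus (5) plus $\sqrt{\Lambda T}$.
- A monitor performs $O(\iota\sqrt{T/n})$ audits w.h.p. By the abort rule, each loses at most $2k((B(\kappa)+\iota)\sqrt n+1)$ relative to its reference episodes. The total is at most $P\sqrt T$.

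Azuma's inequality converts the first two bounds to realized regret. It also shows that realized regret is at least $-\tilde O(\sqrt T)$. ∎

### B.4 Proof of Proposition 6.1

We use two facts from [24]. Let $\Sigma_i=\lambda_0I+\sum_{j<i}v_jv_j^\top$, with $\|v_j\|\le1$, $i\le T$ and $\lambda_0\ge T^{-O(1)}$. First,

$$\sum_i\min\{1,\|v_i\|^2_{\Sigma_i^{-1}}\}\le d\iota. \tag{7}$$

Second, for predictable $v_j$ and martingale differences $|\zeta_j|\le1$, with probability $1-\delta$ all $i$ satisfy $\|\sum_{j<i}v_j\zeta_j\|^2_{\Sigma_i^{-1}}\le d\iota+2\log(1/\delta)$.

**Policy Class.** Let $\Pi$ consist of the policies that are greedy for $\phi^\top w_h$, with each $w_h$ in a $1/(2HT)$-net of the ball of radius $2\sqrt d$. Optimal action values are linear with weights in this ball. So $\Pi$ contains a $1/T$-optimal policy, and $\log|\Pi|=O(dH\iota)$.

**Forecaster.** For each $\pi$, go backward in $h$. Regress $r_h+\hat Q_{h+1}(s_{h+1},\pi_{h+1}(s_{h+1}))$ on $\phi(x_h)$ with ridge parameter $1$, and clip the fit to $[0,(H-h+1)/H]$ to obtain $\hat Q_h$. Output $\hat f(\pi)=\hat Q_1(s_1,\pi_1(s_1))$.

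Apply the self-normalized bound with a union bound over $\Pi$ and a net of weight vectors. W.h.p. the Bellman error of $\hat Q_h$ at every $x$ is $O(\sqrt{dH\iota})\,\|\phi(x)\|_{\Sigma_h^{-1}}$, where $\Sigma_h$ is the current regularized Gram matrix. Telescoping along $\pi$ and applying Cauchy–Schwarz gives

$$(\hat f(\pi)-V(\pi))^2\le O(dH^2\iota)\sum_h\mathbb E^\pi\|\phi(x_h)\|^2_{\Sigma_h^{-1}}.$$

Sum over episodes, pass from conditional means to realized values as in Lemma B.1, and use (7). This proves Property 5.1 with a bound of $\tilde O(d^2H^3)$.

The evaluator needs two lemmas. Below, poly means $\mathrm{poly}(d,H,\iota)$.

**Lemma B.3.** *Fix a step $h$, a set $U$ of pairs and $\alpha\ge1/T$. Some procedure uses $\mathrm{poly}/\alpha$ episodes and inspects nothing after $x_h$. If some policy has $\mathbb P(x_h\in U)\ge\alpha$, then w.h.p. the procedure observes $x_h\in U$.*

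*Proof.* A candidate is $w=(w_j)_{j<h}$ with $\|w_j\|\le\sqrt d$ and $Q_j^w=\phi^\top w_j\in[0,1]$ everywhere. Put $Q_h^w=\mathbf 1_U$ and $V_j^w=\max_aQ_j^w$. The optimal action values for reaching $U$ form a candidate $w^*$.

Let $i_0=\lceil Hd\iota\rceil+1$ and $\varsigma=1/(4H\sqrt{i_0})$. For each power of two $v\in[\alpha/2,1]$, start with all candidates and repeat the following up to $i_0$ times.

1. Choose a survivor with $V_1^w(s_1)\ge v$. If there is none, move to the next $v$.
2. Play its greedy policy for $\lceil Cd\iota/(\varsigma^2v)\rceil$ episodes, where $C$ is a large constant.
3. Discard every $w'$ for which, at some $j<h$, the empirical mean of $Q_j^{w'}(x_j)+V_{j+1}^{w'}(s_{j+1})$ exceeds $8v$, or that of the residual $Q_j^{w'}(x_j)-V_{j+1}^{w'}(s_{j+1})$ exceeds $\varsigma v$ in absolute value.

Consider the $v$ with $V_1^{w^*}(s_1)\in[v,2v]$. Let $\bar m$ be the true mean of the sum in step 3. Both variables there have second moment at most $2\bar m$. By Bernstein's inequality and a net, w.h.p. all empirical means are accurate to $\varsigma(\bar m+v)/32$.

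The candidate $w^*$ has $\bar m\le4v$ and zero mean residual under every policy, so it survives. Every survivor has $\bar m\le9v$, and hence mean residual at most $2\varsigma v$ in absolute value, under each earlier policy.

If a chosen policy reaches $U$ with probability at least $v/2$, we observe a visit w.h.p. Otherwise, by telescoping, its own candidate has mean residual at least $v/(2H)$ at some step $j$. This residual equals $\bar\phi_j^\top\delta_j$, where $\bar\phi_j$ is the policy's mean feature and $\delta_j=w_j-\int V^w_{j+1}d\mu_j$ has norm at most $2\sqrt d$.

Let $\Sigma=(\varsigma^2v^2/d)I+\sum\bar\phi_j\bar\phi_j^\top$, summed over earlier policies. Then $\|\delta_j\|_\Sigma\le2\varsigma v\sqrt{i_0}=v/(2H)$, so the current mean feature satisfies $\|\bar\phi_j\|_{\Sigma^{-1}}\ge1$. By (7) this happens at most $d\iota$ times for each $j$. It therefore cannot happen in all $i_0$ iterations. ∎

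**Lemma B.4.** *Given $\Pi'\subseteq\Pi$, $n'\le T$ and $\alpha\ge1/T$, some procedure uses $\mathrm{poly}/\alpha$ unrestricted episodes and $Hn'$ episodes with policies in $\Pi'$. W.h.p. its estimates satisfy $|Z-V|\le H\alpha+\mathrm{poly}/\sqrt{n'}$ on $\Pi'$. If this bound is at most $1$, then also $|\mathbb EZ-V|\le H\alpha+1/T$ on $\Pi'$.*

*Proof.* Put $\lambda_0=T^{-10}$, $\beta=C\sqrt{dH\iota}$ for a large constant $C$, and $\tau=1/(2H\beta\sqrt d)$.

*Warm-up.* For each $h$, start with $\Sigma_h^0=\lambda_0I$ and let $U_h=\{x:\|\phi(x)\|_{(\Sigma_h^0)^{-1}}>\tau\}$. Apply Lemma B.3 to $U_h$. On a visit, store that transition without inspecting its outcome, add $\phi\phi^\top$ to $\Sigma_h^0$, update $U_h$ and repeat. Stop at the first unsuccessful call.

By (7) there are at most $d\iota/\tau^2$ visits. At the end, w.h.p. every policy reaches each $U_h$ with probability below $\alpha$.

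Kill a trajectory when it first enters some $U_h$, and let $\tilde V(\pi)$ be the resulting value. Then $|\tilde V-V|\le H\alpha$. For fixed $\pi$, let $\varphi_h(s)$ equal $\phi(s,\pi_h(s))$ if that pair is outside $U_h$, and zero otherwise. Let $m_h^\pi$ be the mean feature of the killed process at step $h$.

*Estimation.* Set $\hat m_1^\pi=\varphi_1(s_1)$. For $h=1,\dots,H$, start from $\Sigma_h=\Sigma_h^0$ and repeat the following $n'$ times. Play the policy in $\Pi'$ maximizing $\|\hat m_h^\pi\|_{\Sigma_h^{-1}}$, store its step-$h$ transition, and add its feature to $\Sigma_h$.

Only then inspect the stored outcomes $(r_i,s_i')$ of step $h$, including those from the warm-up. With $c_{h,i}=\phi_i^\top\Sigma_h^{-1}\hat m_h^\pi$, set

$$\hat m_{h+1}^\pi=\sum_ic_{h,i}\,\varphi_{h+1}(s_i'),\qquad Z(\pi)=\sum_h\sum_ic_{h,i}\,r_i .$$

The output is $Z$ clipped to $[-1,2]$.

*Error identity.* Let $w_h$ be the weight vector of the killed action value of $\pi$, with $w_{H+1}=0$. Put $\zeta_i=r_i+\varphi_{h+1}(s_i')^\top w_{h+1}-\phi_i^\top w_h$. Before clipping, telescoping gives

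$$Z(\pi)-\tilde V(\pi)=\sum_h\Big(\sum_ic_{h,i}\zeta_i-\lambda_0w_h^\top\Sigma_h^{-1}\hat m_h^\pi\Big). \tag{8}$$

Condition on everything inspected before the step-$h$ outcomes. Then the $c_{h,i}$ are fixed, and the $\zeta_i$ are independent, centered and bounded by $1$.

Let $\omega_h=\max_{\pi\in\Pi'}\|\hat m_h^\pi\|_{\Sigma_h^{-1}}$. We have $\sum_ic_{h,i}^2\le\omega_h^2$, and the ridge term is at most $2\sqrt{\lambda_0d}\,\omega_h$. By Hoeffding's inequality and a union bound over $\Pi$, w.h.p. the $h$-th term of (8) is at most $\beta\omega_h$ in absolute value.

*Bounding $\omega_h$.* Each column $b$ of $(\Sigma_h^0)^{-1/2}$ satisfies $|b^\top\varphi_h|\le\tau$. Apply the same identity with zero rewards and terminal payoff $b^\top\varphi_h$. This gives

$$\|\hat m_h^\pi-m_h^\pi\|_{(\Sigma_h^0)^{-1}}\le\sqrt d\,\tau\beta\sum_{j<h}\omega_j=\frac1{2H}\sum_{j<h}\omega_j .$$

For any $\Sigma\succeq\Sigma_h^0$, Jensen's inequality gives $\|m_h^\pi\|_{\Sigma^{-1}}\le\mathbb E^\pi\min\{1,\|\phi(x_h)\|_{\Sigma^{-1}}\}$. By Azuma's inequality and (7), these quantities sum to at most $2\sqrt{n'd\iota}$ over the $n'$ policies played.

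Each played policy maximizes the current norm of $\hat m_h^\pi$, and these norms only decrease. Hence

$$\omega_h\le2\sqrt{d\iota/n'}+\frac1{2H}\sum_{j<h}\omega_j .$$

By induction $\omega_h\le4\sqrt{d\iota/n'}$, which proves the accuracy bound.

*Bias.* The sum $\sum_h\mathbf 1\{\omega_h\le4\sqrt{d\iota/n'}\}\sum_ic_{h,i}\zeta_i$ has mean zero and is polynomially bounded. W.h.p. it differs from $Z-\tilde V$ only by the ridge terms, which total less than $T^{-2}$. If the accuracy bound is at most $1$, clipping is w.h.p. inactive. The bias bound follows. ∎

**Evaluator.** Set $\alpha=\kappa/(2H\sqrt n)$. Starting with $\Pi'=\Pi$, apply Lemma B.4 with fresh data for $n'=1,2,4,\dots$, as long as $Hn'\le n/4$. The accuracy of a call is $\varrho/\sqrt{n'}$, where $\varrho=\mathrm{poly}$ does not depend on $\kappa$.

After each call except the last, discard the policies whose estimates are more than $2\varrho/\sqrt{n'}$ below the largest. W.h.p. the best policies of $\Pi$ survive, and all survivors are $(4\varrho/\sqrt{n'}+1/T)$-optimal.

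Return the input set of the last call as $\hat\Pi$, together with its estimates. Fill unused episodes with any policy of $\hat\Pi$. The calls use at most $n/2+\mathrm{poly}\cdot\sqrt n/\kappa$ episodes, which is at most $n$ once $n\ge\mathrm{poly}/\kappa^2$.

The regret is at most $\mathrm{poly}\cdot\sqrt n/\kappa$, and the final accuracy is at most $\varrho\sqrt{8H/n}$. The set $\hat\Pi$ is fixed before the last call, so the bias bound of Lemma B.4 applies conditionally on it. This proves Property 5.2. ∎

### B.5 Proof of Theorem 6.2

Let $D=dH$, and consider the $r=O(\log D)$ powers of two $\lambda\le2D$. Split the episodes into $D^3$ equal phases and each phase into $r$ interleaved lanes. At most $rD^3$ episodes are left over. If phase $i$ has $N_i$ segments, then $\sum_iN_i\le N':=N+D^3$.

Keep a distribution $x_i$ over the values of $\lambda$. With probability $1/D$, phase $i$ is a *comparison*: the $r$ versions of RECALL run afresh, assigned to the lanes by a uniform cyclic shift. Otherwise, draw $\lambda\sim x_i$ and run that version afresh in every lane.

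Let $Y_i(\lambda)$ be the total return that version $\lambda$ obtains in a comparison. Let $O_i$ be the average over lanes of their total optimal values, and put $\ell_i=O_i\mathbf 1-Y_i$. Then $r\,\mathbb E\ell_i(\lambda)$ is the expected regret of running version $\lambda$ in all lanes.

The total optimal values of two lanes differ by at most $N_i$, and $(M+\lambda)/\sqrt\lambda\le3D$. Theorem 5.3 and Proposition 6.1 therefore give

$$(\mathbb E\|\ell_i\|^2)^{1/2}\le b_i:=\tilde O\big(D\sqrt{N_iT/D^3}\big)+P\big(\sqrt{T/D^3}+N_i\big).$$

Update $x_i$ by projected gradient descent with adaptive step sizes, whose regret on the simplex is $O((\sum_i\|\nabla_i\|^2)^{1/2})$ [25, Chapter 4]. In a comparison, $\nabla_i$ is $D\ell_i$ minus its coordinate mean. This is observable because $O_i$ cancels. In other phases $\nabla_i=0$.

Up to a multiple of $\mathbf 1$, $\nabla_i$ is unbiased for $\mathbb E\ell_i$, and $\mathbb E\|\nabla_i\|^2\le Db_i^2$. Selection and comparisons together cost at most

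$$\tilde O\Big(\sqrt{D\sum\nolimits_ib_i^2}+\frac1D\sum\nolimits_ib_i\Big)=\tilde O(\sqrt{N'T})+P(\sqrt T+N),$$

after enlarging $P$.

By Theorem 5.3 and Cauchy–Schwarz, a fixed $\lambda\in[M,2M]$ has expected regret $\tilde O(\sqrt{MN'T})+P(\sqrt T+N)$ over all phases. Use $\sqrt{N'}\le\sqrt N+D^{3/2}$ and multiply by $H$ to undo the normalization. ∎
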